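\documentclass[sigconf]{acmart}
\usepackage{amsmath}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\nys}{Nystr\"{o}m }
\setcopyright{none}

\begin{document}
\title{Online Learning Against the Best Landmarks in Hindsight: A Memory Threshold at Logarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An online kernel learner must choose its \nys landmarks in one pass, while an offline learner can place them after seeing all the data. We ask whether a budget close to $m$ is enough to match the best $m$-landmark model in hindsight. We consider a stream of $T$ points fixed in advance, $O(\log T)$-bit coordinates, convex Lipschitz losses, kernels that are scale mixtures of Gaussians, and models with bounded predictions and polynomially bounded coefficients. In every fixed dimension $d$, we give a randomized learner with expected regret $\tilde O(\sqrt{mT})$, a budget of $\tilde O(m)$ bits, and polylogarithmic time per point. Its own predictor is not a kernel expansion. The regret and the budget are worst-case optimal up to polylogarithmic factors, and the hidden factors remain $T^{o(1)}$ as long as $d=o(\log T)$. The order of this threshold is sharp: once $d\ge5\log_2T+28$, every learner with $S$ bits has worst-case hinge regret $\Omega(T/(S+\log T))$ against such models with $O(\log T)$ Gaussian landmarks.
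\end{abstract}
\keywords{Online Learning, Kernel Methods, Memory Bounds.}
\maketitle

\section{Introduction}
Kernel methods give online learners nonlinear models, but an exact kernel model grows with the stream. \nys approximation~\cite{WS} keeps it small by using only $m$ \emph{landmark} points, and accuracy then depends on where these points are. An offline learner can optimize them over many passes. An online learner has one pass and little more memory than the model itself occupies.

Si, Kumar and Li~\cite{SKL} set out to close this gap by moving the landmarks with online kmeans and refitting the model after each move. Their experiments use a fixed budget, but their $O(\sqrt T)$ regret bound takes a budget of order $\sqrt T$, where $T$ is the length of the stream. Some growth is unavoidable for the usual comparator, a ball of the whole kernel space, against which storing $B$ examples costs regret $\Omega(T/\sqrt B)$ in the worst case~\cite{LL22}. That comparator, however, is not itself on a budget. The bound therefore leaves the motivating question open: \emph{can a one-pass learner with a budget of about $m$ predict as well as the best $m$ landmarks, placed anywhere and with all labels known?}

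In this paper we show that the answer is governed by the dimension $d$. Assume that the stream is fixed in advance, the inputs have $O(\log T)$-bit coordinates, and the loss is convex and Lipschitz. Let the comparator use any scale mixture of Gaussian kernels, with bounded predictions and coefficients of size $\mathrm{poly}(T)$. For fixed $d$, we obtain expected regret $\tilde O(\sqrt{mT})$ with $\tilde O(m)$ bits, where $\tilde O$ hides a power of $\log T$ that depends on $d$. The same algorithm has regret $\tilde O(\sqrt{m\tau T})$ when the comparator may choose a new model in each of $\tau$ time segments. It needs to know neither $\tau$ nor the kernel and its bandwidth. The hidden factors are $T^{o(1)}$ whenever $d=o(\log T)$, and also for data of low intrinsic dimension in a moderately larger space. In contrast, at dimension $5\log_2T+28$ a budget of $T^{o(1)}$ forces regret $T^{1-o(1)}$, already against $O(\log T)$ landmarks.

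The algorithm is randomized, uses the labels to decide where to spend its budget, and predicts with local polynomials rather than a kernel expansion. We prove that the first two features are necessary. In particular, no rule that places landmarks from the inputs alone, such as online kmeans, can give this guarantee.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} defines the problem. Section~\ref{sec:method} gives the method and its analysis, and Section~\ref{sec:lower} gives the lower bounds.

\section{Related Work}
\label{sec:related}
Budgeted kernel learners remove or project support vectors~\cite{DSS,OKC}, or learn on \nys or random features~\cite{Lu,SKL,CLV,JGR}. The strongest guarantees at a small budget rely on the spectrum of the kernel matrix. Li and Liao~\cite{LL23} obtain nearly optimal regret for the squared loss with polylogarithmic memory under exponential eigenvalue decay, and with polynomial memory under polynomial decay. J\'ez\'equel, Gaillard and Rudi~\cite{JGR} obtain memory $O(\log^{2d}T)$ for the Gaussian kernel, provided that the ratio of data radius to bandwidth is bounded. Their memory grows polynomially with this ratio. These results compete with the whole kernel space. We restrict the comparator to $m$ landmarks and in return need no spectral assumption, so rough kernels and arbitrarily small bandwidths are covered.

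A second line of work competes with the best pruning of a tree~\cite{HS,KC}. Our reduction from landmarks to a tree of cells is the far-field expansion behind fast multipole methods~\cite{GR}. The cited tree algorithms, however, keep statistics for every visited node, and there may be order $T$ such nodes even when the best pruning is small.

The closest techniques come from prediction with $N$ experts and $S$ bits~\cite{SWXZ,PZ,PR,BGWWZ}. Peng and Rubinstein~\cite{PR} obtain the nearly optimal regret $\tilde O(\sqrt{NT/S})$. If landmark positions are treated as experts, this is vacuous as soon as there are $ST$ positions, even for $m=1$. From this literature we take the use of a sampled pool, and the device of asking what would have happened had a good candidate been sampled. Our deletion rule resembles smooth histograms~\cite{BO}, and our chain of layers is a form of online boosting~\cite{BHKL}. The main new steps are Lemmas~\ref{lem:scales} and~\ref{lem:survive}, which remove any dependence on the number of visited cells although each sampled cell must first learn its model from scratch.

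Finally, our high-dimensional lower bound embeds noisy parities into landmark models. Memory lower bounds for noisy parity learning are due to Garg, Kothari, Liu and Raz~\cite{GKLR}, who build on the moment method of Raz~\cite{Raz}. We include a short version of their argument that bounds prediction directly.

\section{Nonlinear Online Learning with Landmarks}
\label{sec:setting}
Inputs have $b\ge1$ bits per coordinate, so that $x_t\in\mathcal X=\{0,\dots,2^b-1\}^d$. The horizon $T\ge4$ is a known power of two. In round $t$ the learner sees $x_t$, predicts $\hat y_t\in[-1,1]$, and then sees $y_t$. The loss $\ell_t=\ell(y_t,\cdot)$ is convex and $1$-Lipschitz on $[-1,1]$. Examples with labels in $[-1,1]$ are the hinge, logistic and absolute losses and the squared loss $(y-\hat y)^2/4$. Other ranges follow by rescaling. The stream is arbitrary but does not depend on the learner's random choices. The \emph{budget} is the number of bits kept between rounds. Time counts exact arithmetic operations, memory accesses, and evaluations of $\ell_t$ and a subgradient.

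We allow every kernel of the form
\begin{equation}
k(x,u)=\int_{[0,\infty)}e^{-s\|x-u\|^2}\,d\mu(s),
\label{eq:kernel}
\end{equation}
where $\mu$ is a probability measure. This includes the Gaussian, Laplace, Mat\'ern and inverse multiquadric kernels of every bandwidth, so the unit of the grid is immaterial. For $A\ge1$, let
\[
\F(m,A)=\Big\{\sum_{j=1}^m a_jk(\cdot,u_j):\ u_j\in\R^d,\ \sum_j|a_j|\le A\Big\},
\]
where $k$ ranges over all kernels~\eqref{eq:kernel}. A \nys model with weight vector $w$ belongs to $\F(m,A)$ for $A\ge\|w\|\sqrt{m/\lambda}$, where $\lambda$ is the smallest retained eigenvalue of the landmarks' kernel matrix. Our upper bounds depend on $A$ only through $\log A$.

A \emph{comparator with $\tau$ segments} is a sequence $f_1,\dots,f_T\in\F(m,A)$ that is constant on each of $\tau$ consecutive time intervals and satisfies $|f_t(x_t)|\le1$. Taking the infimum over these sequences, we define
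\[
\Reg_\tau=\E\sum_{t=1}^T\ell_t(\hat y_t)-\inf\sum_{t=1}^T\ell_t(f_t(x_t)).
\]
Thus $\Reg_1$ is the regret against the best landmarks, coefficients and kernel in hindsight.

\section{Proposed Method}
\label{sec:method}
We first show that a landmark model is close to a piecewise polynomial on a few unknown cells. We then describe Online Cell Selection (OCS), which improves a given sequence of predictions by sampling cells. Our algorithm, Nonlinear Online Learning with Adaptive Cells (NOLAC), is a chain of independent OCS layers.

\subsection{From Landmarks to Cells}
A \emph{cell} of level $l\in\{0,\dots,b\}$ is a half-open dyadic subcube of $[0,2^b)^d$ with side $h=2^l$. There are $L=b+1$ levels. Fix $\rho\ge4$ and an integer $D\ge\log(AT)/\log(\rho/2)$, and put
\[
q=\binom{d+D}{d},\qquad W=qA.
\]
A cell $Q$ with center $c$ has local coordinates $v=2(x-c)/h\in[-1,1]^d$ and features $\psi_Q(x)=q^{-1/2}(v^\alpha)_{|\alpha|\le D}\in\R^q$. Note that $\|\psi_Q(x)\|\le1$ on $Q$.

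\begin{lemma}
\label{lem:cells}
For every $f\in\F(m,A)$ there are a partition of $[0,2^b)^d$ into cells $Q$ and vectors $w_Q$ with $\|w_Q\|\le W$ such that
\[
|f(x)-w_Q\cdot\psi_Q(x)|\le1/T\quad\text{for all }x\in Q\cap\mathcal X.
\]
Each cell of the partition with side $h<2^b$ is contained in the ball of radius $(\rho+1)\sqrt d\,h$ around some landmark of $f$.
\end{lemma}
\begin{proof}
Starting from the whole cube, split a cell of positive level whenever its center is within $\rho r$ of a landmark, where $r$ is half its diagonal. The parent of a cell of side $h$ has $r=\sqrt d\,h$, which gives the last claim. A cell of level $0$ contains one point of $\mathcal X$, so a constant polynomial suffices there.

Consider any other cell of the partition. Every landmark $u$ satisfies $\|c-u\|>\rho r$. If $\zeta\in\mathbb C^d$ has $|\zeta_i|\le\rho h/4$ for all $i$, then $\|\zeta\|\le\rho r/2$ and
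\[
\mathrm{Re}\sum_i(c_i-u_i+\zeta_i)^2=\|c-u+\mathrm{Re}\,\zeta\|^2-\|\mathrm{Im}\,\zeta\|^2>0.
\]
By~\eqref{eq:kernel}, $F(v)=f(c+hv/2)$ extends holomorphically to the polydisc $|v_i|\le\rho/2$, with $|F|\le A$. Cauchy's estimate bounds each Taylor coefficient by $A$. The Taylor polynomial of degree $D$ is therefore $w_Q\cdot\psi_Q$ with $\|w_Q\|\le qA$. For $v\in[-1,1]^d$, the same estimate for $z\mapsto F(zv)$ on $|z|\le\rho/2$ bounds the remainder by $A\sum_{j>D}(2/\rho)^j\le A(2/\rho)^D\le1/T$.
\end{proof}

The algorithm takes an integer $M\ge1$ with the following property.
\begin{quote}
(P) For every level, with side $h$, any $m$ balls of radius $(\rho+1)\sqrt d\,h$ contain in total at most $M$ cells of that level that the stream visits.
\end{quote}
The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $5\sqrt{2\pi e}<21$. Hence (P) holds on every stream for the default choice
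\begin{equation}
\rho=4,\qquad D=\lceil\log_2(AT)\rceil,\qquad M=21^dm.
\label{eq:default}
\end{equation}

\subsection{Nonlinear Online Learning with Adaptive Cells}

{\bf Local Learner:} Within a cell we use a Newton-type update with the slab projection of Luo et al.~\cite{LACL}. It runs for a block of $n\le T$ steps with features $\psi_1,\dots,\psi_n$. Put $\theta=\sqrt{q/n}$, $V_0=W^{-2}I$ and $w=0$. In step $i$, project $w$ onto $\{w:|w\cdot\psi_i|\le1\}$ in the $V_{i-1}$-norm and predict $z_i=w\cdot\psi_i$. With a subgradient $e_i\in[-1,1]$ of the loss at $z_i$, set
\[
V_i=V_{i-1}+\theta^2\psi_i\psi_i^T,\qquad w\leftarrow w-\theta e_iV_i^{-1}\psi_i.
\]
Finally, round $w$ with Euclidean error at most $1/(12qn^2)$.

\begin{lemma}
\label{lem:local}
Against every $w^*$ with $\|w^*\|\le W$ and $|w^*\cdot\psi_i|\le1$ for all $i$, the regret on the block is at most $\Lambda\sqrt n$, where $\Lambda=\sqrt q\,(4+\ln W)$. The state takes $O(q^2(bD+\log(qAT)))$ bits.
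\end{lemma}
\begin{proof}
Let $\Phi_i=\|w-w^*\|_{V_i}^2$ after step $i$, so $\Phi_0\le1$. The projection does not increase the distance to $w^*$, and $|z_i-w^*\cdot\psi_i|\le2$. Before rounding,
\[
\Phi_i\le\Phi_{i-1}+4\theta^2-2\theta e_i(z_i-w^*\cdot\psi_i)+\theta^2\psi_i^TV_i^{-1}\psi_i.
\]
The increase is at most $4\theta^2+4\theta+1\le9q$, and $\|V_i\|\le2q$. By induction, $\Phi_i\le11qn$ and each rounding adds at most $1/n$. The last terms sum to at most $\ln(\det V_n/\det V_0)\le q\ln(1+W^2)$. By convexity, the regret is at most
\[
\frac{2+4q+q\ln(1+W^2)}{2\theta}\le\Lambda\sqrt n.
\]
Taking $w^*=0$ shows $\|w\|\le W\sqrt{11qn}$, which bounds the bits needed for $w$. The matrix $V_i$ is determined by $q\sum_{j\le i}\psi_j\psi_j^T$, whose entries are multiples of $2^{-2bD}$ of magnitude at most $n$.
\end{proof}

{\bf Trackers:} Suppose that predictions $\bar y_t\in[-1,1]$ are supplied from outside. A \emph{tracker} for a cell $Q$ runs the local learner on the rounds with $x_t\in Q$, and restarts it after every $n$ such visits. It also bets that its prediction $z_t$ will beat $\bar y_t$. The bet is a multiplicative update as in~\cite{SNL}, with a floor and a reset.

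The stake $\omega$ starts at $1/T$. After each visit, put
\[
g_t=\ell_t(\bar y_t)-\ell_t(z_t)\in[-2,2],\qquad\eta=1/(4\sqrt n),
\]
and let $\omega'$ be $\omega(1+\eta g_t)$ rounded down to a multiple of $T^{-3}$. If $\omega'\ge1$, the tracker records a \emph{win} and resets $\omega$ to $1/T$. Otherwise it sets $\omega\leftarrow\max\{\omega',1/T\}$. Its \emph{score} is one plus its number of wins, and its \emph{rank} is $\lfloor\log_2(\text{score})\rfloor$.

{\bf Online Cell Selection:} A layer (Algorithm~\ref{alg:ocs}) starts trackers at random rounds and stores them in a hash table. A tracker is deleted when a younger one in its bucket catches up in rank. Put $J=\log_2T+1$. There are $J$ possible ranks, so a bucket holds at most $J$ trackers after deletion and at most $J+1$ at prediction time. The output is therefore a convex combination of points of $[-1,1]$.

\begin{algorithm}[t]
\caption{Online Cell Selection (OCS)}
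\label{alg:ocs}
\KwIn{The stream and predictions $\bar y_t$, revealed online.}
\KwOut{Predictions $\bar y_t^+$.}
Draw a level $l$ and powers of two $n\in[1,T]$ and $p\in[1/T,1]$, independently and uniformly\;
Draw a universal hash function $\pi$ from the cells of level $l$ to $2M$ buckets, all initially empty\;
\For{$t=1,\dots,T$}{
Let $Q$ be the cell of level $l$ that contains $x_t$\;
With probability $p$, add a new tracker for $Q$ to bucket $\pi(Q)$\;
Output $\bar y_t^+=\bar y_t+\frac1{J+1}\sum\omega\,(z_t-\bar y_t)$, summed over the trackers for $Q$\;
Receive $y_t$ and update the trackers for $Q$\;
Simultaneously delete each tracker in $\pi(Q)$ whose rank is at most that of a younger tracker in $\pi(Q)$\;
}
\end{algorithm}

One layer removes only a small fraction $\gamma$ of the excess regret of its input, so NOLAC (Algorithm~\ref{alg:nolac}) applies many layers in turn. The constants are
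\[
C=\Lambda+4\ln T+4,\qquad\gamma=\frac1{2CLJ^2(J+1)}.
\]
No layer receives information from a later one.

\begin{algorithm}[t]
\caption{NOLAC}
\label{alg:nolac}
\KwIn{The stream; parameters $T,A,D,M$.}
\KwOut{Predictions $\hat y_t$.}
Create $\lceil\gamma^{-1}\ln T\rceil$ independent OCS layers\;
\For{$t=1,\dots,T$}{
Give the prediction $0$ to the first layer, and the output of each layer to the next\;
Predict with the output $\hat y_t$ of the last layer\;
Pass $y_t$ to every layer\;
}
\end{algorithm}

\subsection{Analysis}

{\bf Time and budget analysis:} There are $O(CLJ^4)$ layers. Each keeps at most $2MJ$ trackers and a hash function of $O(bd+\log M)$ bits. A tracker stores a cell, a local learner, and $O(\log T)$ further bits. In one round a layer touches a single bucket and makes at most $J+1$ local updates of cost $O(q^3)$. Since $d,D\le q$, NOLAC uses
\begin{equation}
M\,\Gamma^{O(1)}\text{ bits and }\Gamma^{O(1)}\text{ time per round},
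\label{eq:cost}
\end{equation}
where $\Gamma=qb\log(AT)$ and the exponents are absolute constants. These bounds hold for every outcome of the random choices.

{\bf Regret Analysis:} Our main result is the following.

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:setting}, suppose that (P) holds, as it always does under~\eqref{eq:default}. Then, for all $\tau\ge1$, NOLAC satisfies
\[
\Reg_\tau=O\big(b\log T\,\log(qAT)\,\sqrt{qM\tau T}\big).
\]
\end{theorem}

Fix a comparator. Apply Lemma~\ref{lem:cells} on each of its segments $I$, and multiply the vectors $w_Q$ by $T/(T+1)$. This gives predictions $z_t^*\in[-1,1]$ with $|z_t^*-f_t(x_t)|\le2/T$, whose total loss exceeds the comparator's by at most $2$. A \emph{piece} is a pair $(I,Q)$ in which $Q$ belongs to the partition for $I$ and is visited during $I$. Every round belongs to exactly one piece. By (P), each segment has at most $M$ pieces per level.

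Fix also the input predictions $\bar y_t$ of a layer. A \emph{strong window} of length $n$ in a piece $(I,Q)$ is a set of $n$ consecutive visits to $Q$ within $I$ on which
\[
\sum_t\big(\ell_t(\bar y_t)-\ell_t(z_t^*)\big)>C\sqrt n.
\]
Windows may overlap. The proof uses three lemmas: large regret implies many strong windows, a tracker profits from a strong window, and enough trackers survive to collect the profit.

\begin{lemma}
\label{lem:scales}
Let $\delta_1,\dots,\delta_\nu\le C$ be real numbers, and let $\sigma_n$ count the runs of $n$ consecutive terms whose sum exceeds $C\sqrt n$. With $n$ ranging over powers of two,
\[
\sum_i\delta_i\le16C\sqrt\nu+C\sum_{n\le\nu}\frac{\sigma_n}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
Extend the sequence by zeros in both directions. At most $2n$ runs of length $n$ cross an end of $[1,\nu]$, so the count becomes $\sigma_n'\le\sigma_n+2n$. Put
\[
H_n=\frac1n\sum_{s\in\mathbb Z}\big(\delta_s+\dots+\delta_{s+n-1}-C\sqrt n\big)_+.
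\]
Then $H_1=0$. For all real $x$ and $y$,
\begin{align*}
(x+y-C\sqrt n)_+\le{}&(x-C\sqrt{n/2})_++(y-C\sqrt{n/2})_+\\
&+(\sqrt2-1)C\sqrt n\,\mathbf 1[x+y>C\sqrt n].
\end{align*}
Applying this to the two halves of each run gives $H_n\le H_{n/2}+C\sigma_n'/(2\sqrt n)$. Let $K$ be the power of two in $[2\nu,4\nu)$. At least $K/2$ runs of length $K$ contain $[1,\nu]$, so
\[
\sum_i\delta_i\le C\sqrt K+2H_K\le C\sqrt K+C\sum_{n\le K}\Big(\frac{\sigma_n}{\sqrt n}+2\sqrt n\Big).
\]
To finish, use $\sum_{n\le K}\sqrt n\le3.5\sqrt K$ and $\sqrt K\le2\sqrt\nu$.
\end{proof}

\begin{lemma}
\label{lem:bet}
(a) If one of a tracker's blocks is a strong window, the tracker wins during that block unless it is deleted first. (b) If the trackers of a layer record $U$ wins in total, then
\[
\sum_t\big(\ell_t(\bar y_t)-\ell_t(\bar y_t^+)\big)\ge\frac{3\sqrt n\,U}{J+1}-2.
\]
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:local}, $\sum g_t>(4\ln T+4)\sqrt n$ on the block. Suppose that there is no win. Since $\omega(1+\eta g_t)\ge1/(2T)$, rounding loses a factor no worse than $1-2/T^2$, and $n\ln(1-2/T^2)\ge-3/4$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the stake at the end of the block satisfies
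\[
\ln\omega\ge-\ln T+\eta\sum g_t-\tfrac14-\tfrac34>0.
\]
This is impossible, because $\omega<1$ at all times.

(b) Checking the cases of a win, the floor, and neither, each visit satisfies
\[
\eta\,\omega g_t\ge\omega_{\rm new}-\omega+(1-1/T)\mathbf 1[\text{win}]-2\eta/T.
\]
The stake never falls below its initial value. A tracker that lives for $\nu$ visits thus has $\sum\omega g_t\ge3\sqrt n\,(\text{its wins})-2\nu/T$. By convexity, the layer gains at least $\sum\omega g_t/(J+1)$ in each round, summed over the trackers used. All trackers together make at most $(J+1)T$ visits.
\end{proof}

An \emph{event} is the birth of a tracker or a win. A tracker's score equals the number of its own events.

\begin{lemma}
\label{lem:survive}
Fix $l,n,p,\pi$ and a piece $(I,Q)$ of level $l$ with $\sigma$ strong windows of length $n$. The number $N$ of events in bucket $\pi(Q)$ during $I$ satisfies
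\[
\E N\ge\frac{\sigma-1/p}{3n}.
\]
\end{lemma}
\begin{proof}
Let $\xi_t\in\{0,1\}$ indicate a birth in round $t$. For each round $s$ that starts a strong window, let $c_s$ be a virtual tracker for $Q$ that is born in round $s$ and never deleted. Its scores are not random. Say that $c_s$ is \emph{overtaken} if, at the deletion step of some round of $I$, bucket $\pi(Q)$ holds a real tracker born after $s$ whose rank is at least that of $c_s$.

The updates of different trackers do not interact, and only younger trackers cause deletions. The history of the real trackers born after $s$ is therefore determined by $\xi_{s+1},\dots,\xi_T$. Fix an integer $\beta\ge0$. Call $s$ \emph{lucky} if $c_s$ is not overtaken and its score at the end of $I$ exceeds $\beta$. Whether $s$ is lucky also depends only on $\xi_{s+1},\dots,\xi_T$. If $s$ is lucky and $\xi_s=1$, then $c_s$ is real and survives through $I$, so $N>\beta$.

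We claim that $N\le\beta$ implies that at least $\sigma-3n\beta$ rounds are lucky. Number the visits to $Q$, and group the strong windows by the number of their first visit modulo $n$. In one group, let the windows start in rounds $s_1<\dots<s_r$, and let $s_{r+1}=\max I+1$. These windows are disjoint, and windows $i,\dots,r$ are blocks of $c_{s_i}$. By Lemma~\ref{lem:bet}(a), the score of $c_{s_i}$ is at least $j-i+1$ throughout $[s_j,s_{j+1})$ for $j\ge i$, and at least $r-i+2$ at the end of $I$.

If $c_{s_i}$ is overtaken during $[s_j,s_{j+1})$, the overtaking tracker has score greater than $(j-i+1)/2$. The bucket then has more than $(j-i+1)/2$ events in $[s_i,s_{j+1})$. Take the smallest overtaken index $i$ and such a $j$, then the smallest overtaken index above $j$, and so on. The resulting time intervals are disjoint, and their index ranges cover all overtaken indices. Hence at most $2N\le2\beta$ indices are overtaken. At most $\beta$ others have final score at most $\beta$. Summing over the $n$ groups proves the claim.

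Now let $Z=\prod_{s\text{ lucky}}e^p(1-\xi_s)$. Integrate out $\xi_1,\xi_2,\dots$ in this order. Given the later coins, the factor for $s$ is either absent or has mean $e^p(1-p)\le1$, and the factors for later rounds do not involve $\xi_s$. Thus $\E Z\le1$. When $N\le\beta$, every lucky round has $\xi_s=0$, so $Z\ge e^{p(\sigma-3n\beta)}$. Therefore
\[
\Pr(N\le\beta)\le e^{-p(\sigma-3n\beta)}.
\]
Taking $\beta=\lfloor(\sigma-x)/(3n)\rfloor$ gives $\Pr(\sigma-3nN\ge x)\le e^{-px}$ for $0<x\le\sigma$. Integrating over $x$ gives $\E[\sigma-3nN]\le1/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regret is at most $2T$, so assume $M\tau\le T$, and put $\Delta=\sqrt{M\tau T}$. Consider one layer and condition on the randomness of all earlier layers. This fixes its input. Let $R$ and $R^+$ be the regrets of its input and output against $(z_t^*)$. Let $\sigma_{l,n}$ count the strong windows of length $n$ in all pieces of level $l$. There are at most $LM\tau$ pieces, so Lemma~\ref{lem:scales} and the Cauchy--Schwarz inequality give
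\begin{equation}
R\le16C\sqrt L\,\Delta+C\sum_{l,n}\frac{\sigma_{l,n}}{\sqrt n}.
\label{eq:R}
\end{equation}

Fix $l$ and $n$. Suppose that the layer draws them, together with the largest power of two $p\le\sqrt{M\tau/(nT)}$, which lies in $[1/T,1]$. With probability at least $1/2$, a given piece of level $l$ shares its bucket with no other piece of the same level and segment. Lemma~\ref{lem:survive} counts disjoint sets of events for the pieces with this property. Since these counts are nonnegative, the expected number of events in the layer is at least $(\sigma_{l,n}-M\tau/p)/(6n)$. Here $M\tau/p\le2\sqrt n\,\Delta$, and the expected number of births is $pT\le\Delta/\sqrt n$. Hence
\[
\E\big[3\sqrt n\,U\mid l,n,p\big]\ge\frac12\Big(\frac{\sigma_{l,n}}{\sqrt n}-8\Delta\Big).
\]
For all other values of $p$ we use $U\ge0$. Averaging over the $LJ^2$ triples $(l,n,p)$ and applying Lemma~\ref{lem:bet}(b) and~\eqref{eq:R}, we obtain
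\[
\E[R-R^+]\ge\gamma\,(R-24CLJ\Delta)-2.
\]
The first layer's input has $R\le T$. After $\lceil\gamma^{-1}\ln T\rceil$ layers, the expected regret against $(z_t^*)$ is at most
\[
1+24CLJ\Delta+2/\gamma=O(CLJ\Delta),
\]
because $J(J+1)=O(\sqrt T)$. Returning to the comparator adds at most $2$, and $C=O(\sqrt q\log(qAT))$.
\end{proof}

We now express the bound in terms of dimension. Say that the stream has \emph{box dimension at most $d_0\ge1$} if, for every side $h$ and every $r\ge5\sqrt d$, each ball of radius $rh$ contains at most $r^{d_0}$ visited cells of side $h$.

\begin{corollary}
\label{cor:dim}
Let $A\le T^{O(1)}$ and $b=O(\log T)$. NOLAC achieves $\Reg_\tau\le\kappa\sqrt{m\tau T}$ for all $\tau$, with $\kappa m$ bits and time $\kappa$ per round, where
\begin{enumerate}
\item $\kappa=(\log T)^{O(d)}$ if $d$ is fixed;
\item $\kappa=T^{o(1)}$ if $d=o(\log T)$;
\item $\kappa=T^{o(1)}$ if the stream has box dimension at most a known $d_0$ with $d_0\log(2d)=o(\log T)$.
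\end{enumerate}
\end{corollary}
\begin{proof}
By~\eqref{eq:cost} and Theorem~\ref{thm:main}, it suffices to bound $q$ and $M/m$. For the first two claims, use~\eqref{eq:default} and $q\le(e(1+D/d))^d$. For the third, put $a=\log_2(AT)$ and choose
\[
D=\big\lceil\sqrt{d_0a/\log_2(2d)}\,\big\rceil,\qquad\rho=\max\{4,2^{1+a/D}\},
\]
and $M=\lceil m((\rho+1)\sqrt d)^{d_0}\rceil$. Then (P) holds. Since $q\le(2d)^D$, both $\log q$ and $\log(M/m)$ are
\[
O\big(\sqrt{d_0a\log(2d)}+d_0\log(2d)\big)=o(\log T).\qedhere
\]
\end{proof}

The bound of~\cite{SKL} contains a kernel approximation error and a charge for every update of the feature map. Theorem~\ref{thm:main} has neither. Its comparator is restricted to $m$ landmarks, and $\tau$ counts the comparator's segments, not the learner's updates.

\section{Lower Bounds}
\label{sec:lower}
In this section a learner may know $t$ and use unlimited computation within a round. A randomized learner may also read a random string that is not charged to its budget.

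\subsection{Logarithmic Dimension}

\begin{theorem}
\label{thm:high}
Let $d_1=5\log_2T+28$. Suppose that $d\ge d_1$, $m\ge d_1+1$ and $A\ge45^{d_1}=T^{O(1)}$. For every randomized learner with budget $S$ there is a stream on which, under the hinge loss,
\[
\Reg_1\ge\frac{T}{2(S+2\log_2T+14)}.
\]
The inputs are binary, and the comparator uses the kernel $e^{-\|x-u\|^2}$.
\end{theorem}
\begin{proof}
By padding with zeros, assume $d=d_1$.

{\bf Parities are landmark models.} For $a\in\{0,1\}^d$ let $\chi_a(x)=(-1)^{a\cdot x}$. For $z\in[1,2]$, the landmark with coordinates $u_i=(1+a_i\ln z)/2$ satisfies $\|u\|^2\le d$ and
\[
e^{-\|x-u\|^2}=e^{-\|u\|^2}z^{a\cdot x}\quad\text{for }x\in\{0,1\}^d.
\]
Lagrange interpolation at $z_j=1+j/d$, $0\le j\le d$, evaluated at $-1$, gives $(-1)^i=\sum_jc_jz_j^i$ for all $0\le i\le d$. The weights satisfy $|c_j|\le(3d)^d/(j!(d-j)!)$, so $\sum_j|c_j|\le(6e)^d$. Thus $\chi_a$ agrees on $\{0,1\}^d$ with a model in $\F(d+1,(6e^2)^d)$, and $6e^2<45$.

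{\bf The stream.} Put $K=64T$, $r=S+2\log_2K+2$ and $\epsilon=1/r$. Draw $a$ uniformly. In each round draw $x_t$ uniformly, and draw $y_t\in\{\pm1\}$ with mean $\epsilon\chi_a(x_t)$. The hinge loss equals $1-y\hat y$ on $[-1,1]$, so the expected regret against $\chi_a$ is $\epsilon\sum_t(1-\E[\hat y_t\chi_a(x_t)])$. It suffices to show that each expectation here is at most $1/2$. We may fix the learner's random string.

Let $s_t$ be the state after round $t$. Write $\Pr_0$ and $\E_0$ for the experiment in which the labels are independent fair signs. For functions of $a$, inner products and norms use the uniform distribution. Starting from $F_0=G_0=1$, define for each reachable state $s$
\[
G_t^s(a)=\E_0\big[F_{t-1}^{s_{t-1}}(a)\,(1+\epsilon y_t\chi_a(x_t))\mid s_t=s\big].
\]
Set $F_t^s(a)=0$ if $\|G_t^s\|>3$ or $G_t^s(a)>K$, and $F_t^s(a)=G_t^s(a)$ otherwise. Then $0\le F\le K$ and $F\le G\le2K$.

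In the true experiment, say that the run \emph{stops} in the first round in which one of these two conditions holds for $(s_t,a)$. By induction, the probability given $a$ that $s_t=s$ with no stop before round $t$ is $\Pr_0(s_t=s)G_t^s(a)$. With no stop through round $t$, it is $\Pr_0(s_t=s)F_t^s(a)$.

{\bf States of large norm are rare.} Fix $t$ and $s$ such that $g=G_t^s$ has $\|g\|>3$. Put $Z_j=\E_0(1+\langle G_j^{s_j},g\rangle)^r$. Writing $F=F_{j-1}^{s_{j-1}}$, Jensen's inequality gives
\[
Z_j\le\E_0\big[(1+\langle F,g\rangle)^r(1+\epsilon y_j\lambda)^r\big],
\]
where
\[
\lambda=\frac{2^{-d}\sum_aF(a)g(a)\chi_a(x_j)}{1+\langle F,g\rangle}\in[-1,1].
\]
Averaging over $y_j$ removes the odd powers of $\lambda$, so the second factor has mean at most $1+\lambda^2(1+\epsilon)^r\le1+e\lambda^2$. By Parseval's identity,
\[
\E_0[\lambda^2\mid s_{j-1}]\le2^{-d}\|Fg\|^2\le4K^42^{-d}=1/(4T).
\]
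Hence $Z_j\le(1+1/T)Z_{j-1}$, and
\[
\Pr\nolimits_0(s_t=s)\,(1+\|g\|^2)^r\le Z_t\le e\,(1+\|g\|)^r.
\]
Since $\|g\|>3$, this gives $\Pr_0(s_t=s)\le e2^{-r}\le2^{-S}K^{-2}$.

{\bf Bounding the correlation.} There are at most $2^S$ states and $G\le2K$. In each round, the first condition therefore stops the run with probability at most $2/K$. When $\|G\|\le3$ we have $\langle G,\mathbf 1[G>K]\rangle\le9/K$, so the second condition adds at most $9/K$. The total stopping probability is at most $11T/K=11/64$.

A state $s$ before round $t$ defines a prediction rule $\phi:\{0,1\}^d\to[-1,1]$. Its Fourier coefficients $\hat\phi(a)=\E_x[\phi(x)\chi_a(x)]$ satisfy $\|\hat\phi\|\le2^{-d/2}$, so $\langle F_{t-1}^s,|\hat\phi|\rangle\le3\cdot2^{-d/2}$. Therefore
\[
\E[\hat y_t\chi_a(x_t)]\le11/64+3\cdot2^{-d/2}<1/2.\qedhere
\]
\end{proof}

Take $m=d_1+1$ and $A=45^{d_1}$. For $d=o(\log T)$, Corollary~\ref{cor:dim} gives regret $T^{1/2+o(1)}$ with budget $T^{o(1)}$. For $d\ge d_1$, every budget $T^{o(1)}$ leaves worst-case regret $T^{1-o(1)}$.

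\subsection{Fixed Dimension}
The next result shows that the first part of Corollary~\ref{cor:dim} is optimal up to polylogarithmic factors, and that it requires both labels and randomness.

\begin{theorem}
\label{thm:low}
Let $d\ge1$, $2^b\ge T\ge m$ and $A\ge m$. For every learner of the stated kind, the following bounds hold on some stream.
\begin{enumerate}
\item[(a)] Any learner has $\Reg_\tau\ge\frac12\sqrt{m\tau T}$ under the hinge loss, if $m\tau\le T$.
\item[(b)] A learner with budget $S\le m/6$ has $\Reg_1\ge T/2$ under the hinge loss.
\item[(c)] Suppose that $\hat y_t=\phi_t(x_t)$, where $\phi_t$ is chosen before seeing $x_t$ from a linear space of dimension $B\le T/2$ that depends only on past inputs and random bits. Then $\Reg_1\ge T/(16B)$ under the squared loss, even for $m=1$.
\item[(d)] A deterministic learner with budget $S$ has $\Reg_1=\Omega(T/(S+\log T))$ under the absolute loss, even for $m=1$.
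\end{enumerate}
\end{theorem}
\begin{proof}
As its bandwidth tends to zero, a Gaussian centered at a grid point tends to the indicator of that point on $\mathcal X$. We may therefore compare with any function $\mathcal X\to[-1,1]$ supported on $m$ points.

(a) In each of $\tau$ segments, present each of $m$ points at least $n=\lfloor T/(m\tau)\rfloor$ times, with independent fair signs as labels. The learner's expected loss is $T$. By Khintchine's inequality, the best sign for each point and segment saves at least $\sqrt{n/2}$ in expectation, and $n\ge T/(2m\tau)$.

(b) Give $m$ points fixed random signs as labels, and draw the inputs uniformly from them. The comparator has zero loss. For a fixed round and random string, the learner has at most $2^S$ prediction vectors in $[-1,1]^m$. By Massart's finite class lemma, their largest average correlation with the signs has mean at most $\sqrt{2S\ln2/m}<1/2$.

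(c) Draw the inputs uniformly from $2B$ points, and let the label be the indicator of one uniformly chosen point $i$. The learner's space, restricted to these points, is independent of $i$. The squared distances of the $2B$ coordinate vectors from that space sum to at least $B$. The expected loss per round is thus at least $\frac14\cdot\frac1{2B}\cdot\frac12$, while the comparator has zero loss.

(d) We use a counting argument, as does the lower bound in~\cite{PZ}. Take $G=S+\log_2T$ groups of $P=2^{41}$ points each. If $GP>T$, the claim follows from (a). Otherwise, let $H$ contain one point from each group, and make $\lfloor T/(GP)\rfloor$ passes over all the points in a fixed order. Any remaining rounds use a point outside $H$ with label $0$. Call a round \emph{flagged} if $\hat y_t>1/(4G)$. The label is $1$ if $x_t\in H$ and the round is not flagged, and $0$ otherwise. The learner is deterministic, so $H$ defines a fixed stream.

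Call a pass \emph{revealing} if it has at most $8G$ flags, of which more than $G/4$ are in $H$. A set $H$ with a revealing pass can be recovered as follows. Specify the index of the pass, the state at its start, and the unflagged part of $H$. These determine the labels and hence the flags of the pass. Then specify which flagged points belong to $H$. The number of such sets is at most
\[
T\cdot2^S\cdot2^GP^{3G/4}\cdot2^{8G}=2^{10G}P^{3G/4}<P^G.
\]
So some $H$ has no revealing pass.

For this $H$, measure gains relative to predicting $0$, and compare with the indicator of a uniformly random point of $H$. In a pass with $\nu$ flags, the learner gains at most $1/4-\nu/(4G)$. If $\nu>8G$, this is below $-7/4$, while the comparator gains at least $-1$. Otherwise at most $G/4$ points of $H$ are flagged, and the comparator gains at least $1/2$ on average. Every pass thus adds at least $1/4$ to the average regret.
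\end{proof}

Part (c) covers random Fourier features, the first $B$ inputs used as landmarks, and the online kmeans landmarks of~\cite{SKL}, however the weights are learned or transferred. Each needs $\Omega(\sqrt T)$ features for regret $O(\sqrt T)$ against a single well-placed landmark on the line. NOLAC obtains regret $\tilde O(\sqrt T)$ there with polylogarithmic memory.

\section{Conclusion}
We studied whether a one-pass learner can match the best $m$ landmarks in hindsight on a budget close to $m$. For streams fixed in advance, convex Lipschitz losses, and bounded models with Gaussian scale-mixture kernels and polynomial coefficients and precision, it can do so below logarithmic dimension. In the worst case it cannot once $d\ge5\log_2T+28$. The results are theoretical, and the logarithmic factors of NOLAC are too large for direct use. We leave open whether the learner's own predictor can be a \nys model, and what the exact tradeoff between budget and regret is in high dimension.

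\end{document}
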